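\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Number and Diameter of Components of\\ Solution Graphs of Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The solution graph of an integer linear system $Ax \ge b$, $x \in \{0,1,\dots,d\}^n$, joins two feasible solutions when they differ in one variable.
Earlier work asks which matrices $A$ make this graph connected for every $b$.
We ask how badly connectedness can fail.
That is, we fix $A$, take the worst $b$, and study the number of components and their diameter as $d$ grows.
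We first prove that, for every real matrix, the number of components is $\Theta(d^{\kappa})$, where $\kappa$ is the largest nullity of a submatrix with both signs in every column.
Next, we prove that, for every rational matrix, the diameter is bounded, $\Theta(\log d)$, or $\Theta(d)$, and we characterize the three cases.
For real matrices this trichotomy fails: the diameter is at most $d^{\kappa+o(1)}$, and the exponent is attained for every $\kappa$.
Finally, we prove that it is NP-hard to decide whether the number of components is unbounded, or whether the diameter is linear.
\end{abstract}

\section{Introduction}
An integer linear system (ILS) asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$, where $A$ is a real $m \times n$ matrix.
Its feasible solutions are the vertices of its solution graph, and an edge changes one variable by an arbitrary amount.
Kimura and Suzuki~\cite{KS} showed that this graph is connected for every $b$ when $A$ has an elimination ordering.
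Shigenobu and Kamiyama~\cite{SK1} determined the sizes of $A$ for which the converse holds, and later found a sign pattern that forces disconnectedness for some $b$~\cite{SK2}.

These results treat all the matrices that fail the test alike.
We ask how much they differ.
\emph{For a fixed matrix $A$ and the worst right-hand side vector, how do the number of components and the diameter of a component grow with $d$?}
The disconnected graphs in \cite{SK1,SK2} are certified by one isolated vertex of a subsystem, and their existence depends only on the signs in $A$.
The growth rates turn out to depend on more than the signs.

We obtain four results.
The number of components grows like an integer power of $d$, and we give a formula for the exponent (Theorem~\ref{thm:count}).
For a rational matrix, the diameter is bounded, logarithmic, or linear, and we determine which case occurs (Theorem~\ref{thm:tri}).
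For a real matrix, the diameter can be superlinear, and the exponent of Theorem~\ref{thm:count} is the best possible bound on its exponent (Theorem~\ref{thm:real}).
Both classifications are decidable but NP-hard for rational matrices (Theorem~\ref{thm:hard}).

The diameter measures how long a shortest reconfiguration sequence can be.
For the Boolean satisfiability problem, it obeys a dichotomy in the number of variables~\cite{GKMP}.
For ILSs, Kimura and Suzuki~\cite{KS} studied the worst diameter over all matrices with a given complexity index~\cite{KM}.
It is $\Theta(n)$ for index below $1$ and $\Theta(dn)$ for index $1$.
For larger index, their lower bound is superpolynomial in $n$ and linear in $d$.
Theorem~\ref{thm:tri} gives the order in $d$ for each single rational matrix.

The other closely related work concerns lattice walks.
For an integer matrix, passing to slack vectors turns the solution graph into a fiber graph, whose components are governed by a binomial ideal~\cite{DES}.
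Submatrices with both signs in every column appear there in the work of Fischer and Shapiro~\cite{FS} and of Ho\c{s}ten and Shapiro~\cite{HS}.
The distinction between boundedly and unboundedly many components corresponds to the distinction between toral and Andean components of Dickenstein, Matusevich, and Miller (see \cite{DMM,Miller}), and our traps correspond to their bounded $M$-subgraphs.
Theorem~\ref{thm:count} gives the exact order of growth, and it covers real matrices, for which there is no such ideal.
Stanley and Windisch~\cite[Theorem~3.15]{SW} proved that if a set of moves connects every fiber, and moves of any length are allowed, then the diameter is bounded.
Theorem~\ref{thm:tri} describes what happens for solution graphs when this hypothesis fails.
We do not claim its bounded case as new, since in substance it follows from \cite{FS,SW}.

Statements marked with $\star$ are proved in the Appendix.

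\section{Preliminaries}
We write $[n] := \{1,\dots,n\}$ and $D := \{0,1,\dots,d\}$.
The symbol $\|\cdot\|$ denotes the maximum norm, $\lfloor p \rfloor$ is taken coordinatewise, $e_j$ is the $j$th unit vector, and $\mathbf{1}$ is the all-one vector.
We fix $A = (a_{ij}) \in \R^{[m]\times[n]}$.
Its $i$th row is $A_i$, and $A[I,J]$ is its submatrix with rows $I$ and columns $J$.
Constants, including those hidden in asymptotic notation, may depend on $A$ but not on $b$ or $d$.
We assume that $d$ is large.

\begin{definition}[Solution graph]
The solution graph of a set of integer vectors joins two of them when they differ in exactly one coordinate.
Let $G(A,b)$ be the solution graph of $R(A,b) := \{x \in D^{[n]} : Ax \ge b\}$.
Let $c_A(d)$ be the largest number of components of $G(A,b)$, and let $\delta_A(d)$ be the largest diameter of a component of $G(A,b)$, where $b$ ranges over $\R^{[m]}$.
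\end{definition}

We write $\rho(x,y)$ for the length of a shortest path between $x$ and $y$.
An edge $\{x,y\}$ with $\|x-y\| = 1$ is a \emph{unit step}.
For a system of linear inequalities, convexity allows us to subdivide every edge into unit steps.

\begin{definition}[Mixed submatrix]
A nonempty matrix is mixed if each of its columns has a positive element and a negative element.
Let $\kappa(A)$ be the maximum of $\dim\ker B$ over all mixed submatrices $B$ of $A$.
If there is no mixed submatrix, then $\kappa(A) := 0$.
\end{definition}

It is convenient to treat the bounds on the variables as rows.
Put $M := m+2n$.
The \emph{extended matrix} $\bar A \in \R^{[M]\times[n]}$ consists of $A$ followed by the \emph{bound rows} $e_j^{\top}$ and $-e_j^{\top}$, which express $x_j \ge 0$ and $-x_j \ge -d$.
Its elements are also denoted by $a_{ij}$.
For $I \subseteq [M]$, let $N(I)$ be the set of columns with a nonzero element in some row of $I$, and put $\bar A_I := \bar A[I,N(I)]$.

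\begin{definition}[Trap and corridor]
Let $I \subseteq [M]$ and $u \in \R_{\ge 0}^{I}$.
Let $Z(I,u)$ be the component containing $0$ in the solution graph of
\[
\{ y \in \Z^{N(I)} : u + \bar A_I y \ge 0 \}.
\]
The pair $(I,u)$ is a trap if $\bar A_I y$ is bounded on $Z(I,u)$.
A trap is a corridor of $A$ if $Z(I,u)$ is infinite and $I$ contains at most one bound row of each variable.
\end{definition}

Thus a corridor lets us walk arbitrarily far while the slacks stay bounded.
The simplest example is the staircase $0 \le y_1 - y_2 \le 1$.
If $N(I)$ is empty, then $Z(I,u)$ is a single point.

\subsection{Our contribution}

\begin{theorem}\label{thm:count}
For every real matrix $A$, we have $c_A(d) = \Theta(d^{\kappa(A)})$.
\end{theorem}

\begin{theorem}\label{thm:tri}
For every rational matrix $A$, exactly one of the following holds.
\begin{enumerate}[(i)]
\item $A$ has no square mixed submatrix, and $\delta_A(d) \le n$.
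\item $A$ has a square mixed submatrix but no corridor, and $\delta_A(d) = \Theta(\log d)$.
\item $A$ has a corridor, and $\delta_A(d) = \Theta(d)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:real}
\begin{enumerate}[(i)]
\item For every real matrix $A$, we have $\delta_A(d) = O(d^{\kappa(A)} \log^{n+1} d)$.
If $\kappa(A) = 0$, then $\delta_A(d) = O(\log d)$.
\item For every positive integer $k$, there is a $4k \times 3k$ matrix $A$ over $\mathbb{Q}(\sqrt 2)$ with $\kappa(A) = k$ and $\delta_A(d) = \Omega(d^k)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
For a given rational matrix $A$, deciding whether $\kappa(A) \ge 1$ is NP-complete.
The existence of a corridor is decidable and NP-hard.
Both hardness results hold for matrices with one positive element in each row.
\end{theorem}

One might hope to read the diameter from the ranks of submatrices, as in Theorem~\ref{thm:count}.
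This is impossible.
The following two matrices have the same signs and the same $2\times 2$ minors.

\begin{proposition}[$\star$]\label{prop:example}
Let
\[
A' = \begin{pmatrix} 1 & 1 & 1 \\ -3 & -2 & -1 \end{pmatrix},
\qquad
A'' = \begin{pmatrix} 3 & 4 & 5 \\ -4 & -5 & -6 \end{pmatrix}.
\]
Then $c_{A'}(d)$ and $c_{A''}(d)$ are $\Theta(d)$, while $\delta_{A'}(d) = \Theta(\log d)$ and $\delta_{A''}(d) = \Theta(d)$.
\end{proposition}

We leave open whether the logarithmic factor in Theorem~\ref{thm:real}(i) can be removed when $\kappa(A) \ge 1$, and whether the existence of a corridor is in NP.

\subsection{Notation for the proofs}

Multiplying $A$ by a positive rational number affects none of the statements.
Hence, except in explicit examples, we assume that $\sum_j |a_{ij}| \le 1$ for all $i \in [M]$.
Let $\alpha \in (0,1]$ be the smallest absolute value of a nonzero element of $\bar A$, and put $\kappa := \kappa(A)$.

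Given $b$ and $d$, extend $b$ by the right-hand sides $0$ and $-d$ of the bound rows.
The \emph{slack} of the row $i \in [M]$ at $p \in \R^{[n]}$ is $s_i(p) := \sum_j a_{ij}p_j - b_i$.
The feasible solutions are the integer points of the polytope $P := \{p : s(p) \ge 0\}$, and
\begin{equation}\label{eq:lip}
|s_i(p) - s_i(q)| \le \|p-q\| .
\end{equation}
We use three elementary facts.

\begin{proposition}[$\star$]\label{prop:ext}
We have $\kappa(\bar A) = \kappa(A)$.
\end{proposition}

\begin{proposition}[$\star$]\label{prop:grid}
Let $0 < h \le h'$ and $C \ge 0$.
Suppose that $X \subseteq \R^k$ lies in a cube of side $h'$, and that every point of $X$ is within $Ch$ of a fixed affine subspace of dimension at most $r$.
Then $\lfloor p/h \rfloor$ takes at most $C'(h'/h)^r$ values for $p \in X$, where $C'$ depends only on $k$ and $C$.
\end{proposition}

\begin{proposition}[$\star$]\label{prop:cover}
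If a component is covered by $k$ sets, and $\rho(x,y) \le \ell$ whenever $x,y$ lie in the same set, then its diameter is less than $k(\ell+1)$.
\end{proposition}

\section{Proof of Theorem \ref{thm:count}}

The lower bound is a pigeonhole argument.
For the upper bound, we move each feasible solution to one at which every variable has comparable room in its two directions.
At such a solution, the rows that restrict the variables most form mixed submatrices.

\subsection{Lower bound}

We begin with a variant of the Expansion Lemma of \cite{SK1} that keeps track of distances.

\begin{lemma}\label{lem:expand}
If $A[I,J_0]$ is mixed, then there is a set $J \supseteq J_0$ such that $B := A[I,J]$ is mixed, $c_A(d) \ge c_B(d)$, and $\delta_A(d) \ge \delta_B(d)$.
\end{lemma}
\begin{proof}
Let $J$ be the set of all columns that have both signs in the rows $I$.
For $j \notin J$, put $\zeta_j := d$ if $a_{ij} \ge 0$ for all $i \in I$, and $\zeta_j := 0$ otherwise.
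Then $a_{ij}\xi \le a_{ij}\zeta_j$ for all $i \in I$ and $\xi \in D$.
Given $b' \in \R^I$, put $b_i := b'_i + \sum_{j \notin J} a_{ij}\zeta_j$ for $i \in I$, and $b_i := -d$ for $i \in [m] \setminus I$.
The latter inequalities hold on all of $D^{[n]}$.

Now $y \mapsto (y,\zeta)$ maps $R(B,b')$ into $R(A,b)$, and $x \mapsto x_J$ maps $R(A,b)$ into $R(B,b')$.
Neither map increases $\rho$, and their composition is the identity of $R(B,b')$.
Hence the first map preserves $\rho$, including the value $\infty$.
\end{proof}

\begin{lemma}\label{lem:countlow}
We have $c_A(d) = \Omega(d^{\kappa})$.
\end{lemma}
\begin{proof}
We may assume that $\kappa \ge 1$.
Adding columns does not decrease the nullity.
So by Lemma~\ref{lem:expand} it suffices to treat a mixed submatrix $B$ of nullity $\kappa$.
Let $r$ be its rank.
The vectors $By$ with $y \in D^{r+\kappa}$ lie in an $r$-dimensional subspace and in a cube of side $2d$.
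By Proposition~\ref{prop:grid}, $\lfloor By/\alpha \rfloor$ takes $O(d^r)$ values.
Thus some value $\beta$ is taken by $\Omega(d^{\kappa})$ vectors $y$.

Each of these vectors satisfies $By \ge \alpha\beta$ with all slacks less than $\alpha$.
Since $B$ is mixed, any change of one variable lowers some slack by at least $\alpha$.
Therefore these vectors are isolated vertices of $G(B,\alpha\beta)$.
\end{proof}

\subsection{Segment Lemma}

For $p \in P$ and $j \in [n]$, put
\[
w_j^+(p) := \min_{i \in [M] :\, a_{ij} > 0} s_i(p), \qquad
w_j^-(p) := \min_{i \in [M] :\, a_{ij} < 0} s_i(p), \qquad
w_j(p) := \min\{w_j^+(p), w_j^-(p)\}.
\]
Because of the bound rows, these numbers lie in $[0,d]$.
The function $w_j$ is concave.
Consider the box
\[
Q(p) := \{ q \in \R^{[n]} : |q_j - p_j| \le w_j(p) \text{ for all } j \in [n] \}.
\]
For $q \in Q(p)$, we have $s_i(q) \ge s_i(p) - \sum_j |a_{ij}|\, s_i(p) \ge 0$.
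Hence $Q(p) \subseteq P$, and
\begin{equation}\label{eq:box}
\text{any two integer points $x,y$ of $Q(p)$ are feasible and satisfy } \rho(x,y) \le n .
\end{equation}

\begin{lemma}[Segment Lemma]\label{lem:segment}
Let $p,q \in P$.
Suppose that each $j \in [n]$ satisfies $p_j = q_j \in \Z$ or $\min\{w_j(p),w_j(q)\} \ge 2$.
Then $\lfloor p \rfloor$ and $\lfloor q \rfloor$ are feasible and lie in the same component.
If, in addition, $|p_j - q_j| \le C(w_j(p) + w_j(q))$ for all $j$ and a constant $C > 0$, then $\rho(\lfloor p \rfloor, \lfloor q \rfloor) = O(\log d)$.
\end{lemma}
\begin{proof}
Put $p(t) := (1-t)p + tq$ for $t \in [0,1]$.
Let $F$ be the set of indices satisfying the second alternative.
For $j \in F$, concavity gives
\begin{equation}\label{eq:concave}
w_j(p(t)) \ge (1-t)w_j(p) + t\,w_j(q) \ge 2 .
\end{equation}
Suppose that $t,t' \in [0,1]$ satisfy
\begin{equation}\label{eq:step}
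|t'-t|\,|p_j - q_j| \le w_j(p(t))/2 \qquad (j \in F).
\end{equation}
Rounding changes a coordinate $j \in F$ by at most $1 \le w_j(p(t))/2$, and the other coordinates are constant integers.
Thus $\lfloor p(t) \rfloor$ and $\lfloor p(t') \rfloor$ lie in $Q(p(t))$, and \eqref{eq:box} applies to them.

Condition \eqref{eq:step} holds whenever $|t'-t| \le 1/d$.
This proves the first statement.
Under the additional hypothesis, \eqref{eq:concave} shows that it also holds whenever $|t'-t| \le \min\{t,1-t\}/(2C)$.
So we can go from $t=0$ to $t=1/d$, and then multiply $t$ by $1+1/(2C)$ repeatedly, stopping at $1/2$.
This takes $O(\log d)$ stages.
The other half of the segment is symmetric.
\end{proof}

For a feasible solution $x$, put $J(x) := \{j : w_j(x) < 2\}$.
Two feasible solutions $x,y$ are \emph{similar} if $J(x) = J(y)$ and $x_j = y_j$ for all $j \in J(x)$.
By Lemma~\ref{lem:segment}, similar solutions lie in the same component.

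\subsection{Balanced solutions}

Fix a constant $K \ge 3$ with $(1+\alpha)(1-2/K)^M \ge 1 + \alpha/2$.
A feasible solution $x$ is \emph{balanced} if
\[
1 + \max\{w_j^+(x), w_j^-(x)\} \le K\,(1 + w_j(x)) \qquad (j \in [n]).
\]
We find balanced solutions with the potential that is used to define analytic centers.

\begin{lemma}\label{lem:balance}
For every feasible solution $x$, there is a balanced solution $y$ with $\rho(x,y) = O(\log d)$.
\end{lemma}
\begin{proof}
Put $\Phi(x) := \prod_{i \in [M]} (1+s_i(x))$.
Suppose that $x$ is not balanced.
By symmetry, we may assume that $1 + w_j^-(x) > KW$ for some $j$, where $W := 1 + w_j^+(x)$.
Increase $x_j$ by $\lceil W \rceil \le 2W$, and call the result $x'$.
If $a_{ij} < 0$, then
\[
1 + s_i(x') \ge 1 + s_i(x) - 2W \ge (1-2/K)(1+s_i(x)) \ge (K-2)W \ge 1 .
\]
No other slack decreases, so $x'$ is feasible.
For a row attaining $w_j^+(x)$, the factor $1+s_i$ is multiplied by at least $1+\alpha$.
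Hence $\Phi(x') \ge (1+\alpha/2)\Phi(x)$.
By \eqref{eq:lip}, two values of $\Phi$ on $P$ have ratio at most $(1+d)^M$.
So this operation can be repeated only $O(\log d)$ times.
\end{proof}

For a balanced solution $x$, let $i_j^+$ and $i_j^-$ be the first rows attaining the minima that define $w_j^+(x)$ and $w_j^-(x)$.
The list $\tau = (i_j^+,i_j^-)_{j \in [n]}$ is the \emph{type} of $x$.
There are at most $M^{2n}$ types.

\begin{lemma}\label{lem:subspace}
For every type $\tau$ and every nonempty $J \subseteq [n]$, there is a linear subspace $V \subseteq \R^J$ of dimension at most $\kappa$ with the following property.
If $x,y$ are balanced solutions of type $\tau$, and $1+w_j(x) \le W$ and $1+w_j(y) \le W$ for all $j \in J$, then $(x-y)_J$ is within $O(W)$ of $V$.
\end{lemma}
\begin{proof}
Draw an arc from a column $j$ to a column $l$ if $l \in N(\{i_j^+,i_j^-\})$.
For such an arc, $w_l(x) \le \max\{w_j^+(x),w_j^-(x)\}$, and so $1 + w_l(x) \le K(1+w_j(x))$.
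Let $J' \supseteq J$ be the set of columns reachable from $J$, and put $I := \{i_j^+, i_j^- : j \in J'\}$.
Then $N(I) = J'$ and $\bar A_I$ is mixed.
By Proposition~\ref{prop:ext}, $\dim\ker \bar A_I \le \kappa$.

Every column in $J'$ is reached by at most $n-1$ arcs.
Hence $0 \le s_i(x) \le K^n W$ for all $i \in I$, and the same holds for $y$.
It follows that
\[
\| \bar A_I (x-y)_{J'} \| \le K^n W .
\]
For a fixed matrix, the distance of a vector from the kernel is at most a constant times the norm of its image.
There are finitely many matrices $\bar A_I$.
So $(x-y)_{J'}$ is within $O(W)$ of $\ker \bar A_I$, and we can take as $V$ the projection of this kernel to $\R^J$.
\end{proof}

\begin{lemma}\label{lem:classes}
The balanced solutions belong to $O(d^{\kappa})$ similarity classes.
\end{lemma}
\begin{proof}
Fix the type and the set $J = J(x)$.
If $J$ is empty, then there is only one class.
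Otherwise, Lemma~\ref{lem:subspace} with $W = 3$ places all the vectors $x_J \in D^J$ within $O(1)$ of one affine subspace of dimension at most $\kappa$.
By Proposition~\ref{prop:grid} with $h=1$ and $h'=d$, there are $O(d^{\kappa})$ such vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Every component contains a balanced solution by Lemma~\ref{lem:balance}, and every similarity class lies in one component.
Hence Lemma~\ref{lem:classes} gives the upper bound.
Lemma~\ref{lem:countlow} is the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:tri}}

We first separate bounded diameter from logarithmic diameter.
Then we prove the two linear bounds.
The main step is the last one, where we show that without a corridor the diameter is $O(\log d)$.

\subsection{Square mixed submatrices}

The two lemmas in this subsection hold for all real matrices.

\begin{lemma}\label{lem:bounded}
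If $A$ has no square mixed submatrix, then $\rho(x,y) \le n$ for all feasible solutions $x,y$.
\end{lemma}
\begin{proof}
Put $z := y-x$.
Draw an arc from a column $j$ to a column $l$ if some row $i \in [m]$ satisfies $a_{ij}z_j > 0 > a_{il}z_l$.
Suppose that there is a directed cycle on $k$ columns.
Choosing one such row for each of its arcs, we get a mixed submatrix with $k$ columns and at most $k$ rows.
Deleting columns makes it square, which is a contradiction.

So we can change the variables from $x_j$ to $y_j$ in a topological order.
In every row of $A$, all increases of the slack precede all decreases.
Thus the slack never falls below $\min\{s_i(x),s_i(y)\}$.
\end{proof}

\begin{lemma}\label{lem:loglow}
If $A$ has a square mixed submatrix, then $\delta_A(d) = \Omega(\log d)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:expand}, it suffices to treat a mixed submatrix $B$ with at least as many columns as rows.
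Either $B$ has a nontrivial kernel or it is invertible.
In both cases, there is a vector $z$ with $\|z\| = 1$ and $Bz \ge 0$.

Put $h := \lfloor d/2 \rfloor$, $x := h\mathbf{1}$, and $b := Bx - 2\cdot\mathbf{1}$.
For $t = 0,1,\dots,h$, put $y^t := \lfloor x + tz \rfloor$.
All coordinates of these vectors lie in $D$.
Each integer point of the box spanned by $y^t$ and $y^{t+1}$ is within $2$ of $x+tz$, and so it belongs to $R(B,b)$.
Thus $x = y^0$ and $y^h$ lie in the same component, and $\|y^h - x\| = h$.

Put $\sigma(y) := \|By - b\|$.
Since $B$ is mixed, an edge leaving $y$ changes a variable by at most $\sigma(y)/\alpha$.
Hence it multiplies $\sigma$ by at most $1+1/\alpha$.
Since $\sigma(x) = 2$, a path of $k$ edges starting at $x$ ends within
\[
\sum_{l=0}^{k-1} \frac{2}{\alpha}\Bigl(1+\frac1\alpha\Bigr)^l \le 2\Bigl(1+\frac1\alpha\Bigr)^k
\]
of $x$.
Therefore $\rho(x,y^h) = \Omega(\log d)$.
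\end{proof}

\subsection{Linear bounds}

In the rest of this section, $A$ is rational.
Fix a positive integer $\nu$ such that $\nu\bar A$ is integral, and put $\Lambda := \{0, 1/\nu, 2/\nu, \dots\}$.
Rounding $b$ up to multiples of $1/\nu$ does not change $R(A,b)$.
So we assume that $s(x) \in \Lambda^{[M]}$ for all feasible solutions $x$.
We use Dickson's lemma: every subset of $\Lambda^k$ has finitely many minimal elements in the coordinatewise order.

The next proof is the usual reduction by a Gr\"obner basis~\cite{St}, written without ideals.

\begin{lemma}\label{lem:linup}
We have $\delta_A(d) = O(d)$.
\end{lemma}
\begin{proof}
The component of a feasible solution $x$ is $x + Z([M],s(x))$.
Let $U$ be the set of all $u \in \Lambda^{[M]}$ such that $Z([M],u)$ contains a lexicographically negative vector.
This set depends only on $A$.
For each of its minimal elements $u^1,\dots,u^r$, fix such a vector $z^k$ and a path from $0$ to $z^k$ in $Z([M],u^k)$.
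For a large integer constant $\eta$, the vector $\omega := (\eta^{n-1},\dots,\eta,1)$ satisfies $\omega^{\top} z^k \le -1$ for all $k \in [r]$.

If $x$ is not the lexicographically smallest vertex of its component, then $s(x) \in U$.
So $s(x) \ge u^k$ for some $k$, and the fixed path leads from $x$ to $x+z^k$ in $O(1)$ edges.
The function $\omega^{\top}x$ varies by $O(d)$ on $D^{[n]}$.
Hence $O(d)$ repetitions bring us to the smallest vertex.
\end{proof}

Projecting a path to the coordinates in $N(I)$ gives the following fact, for every $I \subseteq [M]$.
\begin{equation}\label{eq:project}
\text{If $x$ and $x'$ lie in the same component, then } (x'-x)_{N(I)} \in Z(I,s_I(x)).
\end{equation}

\begin{lemma}\label{lem:linlow}
If $A$ has a corridor, then $\delta_A(d) = \Omega(d)$.
\end{lemma}
\begin{proof}
Let $(I,u)$ be a corridor.
Since $A$ is rational, $\bar A_I y$ takes finitely many values on the infinite set $Z(I,u)$.
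So two distinct vertices $y,y'$ have the same image.
After replacing $u$ by $u + \bar A_I y$, the nonzero vector $z := y'-y$ lies in $Z(I,u) \cap \ker \bar A_I$.
Fix a path from $0$ to $z$.
Repeating it $t$ times gives a walk in $Z(I,u)$ from $0$ to $tz$ whose vertices have norm $O(t)$.
We extend these vectors by zeros outside $N(I)$.

If $i \in I$ is a bound row, then we may round $u_i$ down to an integer.
Define $x \in D^{[n]}$ by
\[
x_j :=
\begin{cases}
u_i & \text{if a bound row $i \in I$ expresses $x_j \ge 0$},\\
d - u_i & \text{if a bound row $i \in I$ expresses $-x_j \ge -d$},\\
\lfloor d/2 \rfloor & \text{otherwise}.
\end{cases}
\]
Put $b_i := A_i x - u_i$ for $i \in I \cap [m]$, and $b_i := -d$ for $i \in [m] \setminus I$.
Then $s_I(x) = u$, and every bound row outside $I$ has slack at least $d/3$ at $x$.
Take $t = \lfloor \varepsilon d \rfloor$ for a small constant $\varepsilon > 0$.
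The above walk, translated by $x$, is then a walk in $G(A,b)$ from $x$ to $x+tz$.

By \eqref{eq:project}, the slacks of the rows in $I$ are $O(1)$ on the component of $x$.
Every column in $N(I)$ has a nonzero element in one of these rows.
So an edge of this component changes a variable in $N(I)$ by $O(1)$.
Therefore $\rho(x,x+tz) = \Omega(d)$.
\end{proof}

\subsection{Matrices without corridors}

We show that each similarity class has logarithmic diameter, and that boundedly many classes account for a whole component.
The first claim uses only the following property.
\begin{quote}
(R) Let $\lambda \in \R_{\ge 0}^{[M]}$ have support $I_0$, and let $J_0 \subseteq N(I_0)$.
If $\sum_i \lambda_i a_{ij} = 0$ for all $j \in J_0$, then $\ker \bar A[I_0,J_0] = \{0\}$.
\end{quote}

\begin{lemma}\label{lem:R}
If $A$ has no corridor, then {\rm (R)} holds.
\end{lemma}
\begin{proof}
Suppose that (R) fails for $\lambda$, $I_0$, and $J_0$.
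Take a nonzero integer vector $z$ in the kernel, and extend it by zeros.
Put $I_1 := I_0 \cap [m]$ and $v := \sum_{i \in I_1} \lambda_i A_i$.
If $z_j \ne 0$, then $I_0$ contains no bound row of the variable $j$, and so $v_j = 0$ and $j \in N(I_1)$.

Let $I$ consist of $I_1$ and the bound rows $-\sgn(v_j)e_j^{\top}$ for all $j$ with $v_j \ne 0$.
Some combination of the rows in $I$, with all coefficients positive, is zero.
The same combination of their slacks is constant.
Hence $(I,u)$ is a trap for every $u \ge 0$.
Moreover, $z$ is supported in $N(I)$ and is annihilated by all rows in $I$.
For $u := \|z\|\mathbf{1}$, changing the coordinates one by one gives a path from $0$ to $z$, and this path can be repeated.
So $(I,u)$ is a corridor.
\end{proof}

\begin{lemma}\label{lem:similar}
If {\rm (R)} holds, then $\rho(x,y) = O(\log d)$ for all similar solutions $x,y$.
\end{lemma}
\begin{proof}
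Put $F := [n] \setminus J(x)$.
We may assume that $F$ is nonempty.
Let $T \subseteq [M]$ be the set of rows with a nonzero element in some column of $F$.
The polytope
\[
P' := \{ p \in \R^{[n]} : p_j = x_j \ (j \notin F), \ s_i(p) \ge 2 \ (i \in T) \}
\]
is contained in $P$, and it contains $x$ and $y$.
For $i \in T$, let $\sigma_i$ be the maximum of $s_i - 2$ on $P'$, and let $p^i$ attain it.
Let $q \in P'$ be the average of the points $p^i$.
Then $s_i(q) \ge \sigma_i/M$ for all $i \in T$.

Fix $j \in F$, and choose $i \in T$ with $a_{ij} \ne 0$ and $s_i(q) = w_j(q)$.
By linear programming duality and Carath\'eodory's theorem, $-\bar A[\{i\},F]$ is a positive combination of linearly independent rows of $\bar A[T,F]$ whose slacks at $p^i$ equal $2$.
Adding the row $i$ with coefficient $1$, we get a vector $\lambda \ge 0$ whose support $I_0 \subseteq T$ contains $i$, and such that $\sum_l \lambda_l a_{lk} = 0$ for all $k \in F$.
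Thus $\sum_l \lambda_l (s_l - 2)$ is constant on $P'$.
Evaluating it at $p^i$, we obtain
\[
\sum_{l \in I_0} \lambda_l\,(s_l(p) - 2) = \sigma_i \qquad (p \in P').
\]
By linear independence, $\lambda$ belongs to a finite set that depends only on $A$.
Hence $0 \le s_l(p) - 2 = O(\sigma_i)$ for all $l \in I_0$ and $p \in P'$.

Put $J_0 := F \cap N(I_0)$, and note that $j \in J_0$.
For $p \in P'$, the vector $\bar A[I_0,J_0](p-q)_{J_0}$ has the elements $s_l(p) - s_l(q)$, so its norm is $O(\sigma_i)$.
By (R), the matrix $\bar A[I_0,J_0]$ is injective.
Therefore
\[
|p_j - q_j| = O(\sigma_i) = O(w_j(q)) \qquad (p \in P').
\]
This holds for every $j \in F$.
By Lemma~\ref{lem:segment}, both $\rho(x,\lfloor q \rfloor)$ and $\rho(y,\lfloor q \rfloor)$ are $O(\log d)$.
\end{proof}

The thresholds in the next proof follow Rackoff's induction for vector addition systems~\cite{Ra}.
Given a set $\mathcal{T}$ of traps, we call a feasible solution $x$ \emph{settled} if there is a set $I \subseteq [M]$ such that
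\begin{equation}\label{eq:settled}
(I,s_I(x)) \in \mathcal{T} \quad \text{and} \quad s_i(x) \ge 2 \ \ (i \in [M] \setminus I).
\end{equation}

\begin{lemma}\label{lem:settle}
There is a finite set $\mathcal{T}$ of traps, depending only on $A$, such that every feasible solution is joined to a settled solution by $O(1)$ unit steps.
\end{lemma}
\begin{proof}
We construct $\mathcal{T}$ and constants $L_0 \le L_1 \le \dots \le L_M$ with the following property.
If $|I| = k$ and $s_i(x) \ge L_k + 2$ for all $i \notin I$, then at most $L_k$ unit steps lead from $x$ to a settled solution.
The case $k = M$ is the lemma.
For $k = 0$, we put the empty trap into $\mathcal{T}$ and set $L_0 := 0$.

Let $k \ge 1$.
There are finitely many pairs $(I,u)$ with $|I| = k$, $u \in \Lambda^I$, and $\|u\| < L_{k-1}+2$.
Put those that are traps into $\mathcal{T}$.
For each of the others, fix a walk of unit steps in $Z(I,u)$ from $0$ to a vertex $y$ with $\|u + \bar A_I y\| \ge L_{k-1}+2$.
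Let $\ell \ge 0$ bound the lengths of these walks, and set $L_k := L_{k-1} + \ell$.

Let $x$ and $I$ be as in the property.
If $s_i(x) \ge L_{k-1}+2$ for some $i \in I$, then the induction hypothesis applies to $I \setminus \{i\}$.
Otherwise, $(I,s_I(x))$ is one of the above pairs.
If it is a trap, then $x$ is settled.
If not, follow its fixed walk from $x$.
By \eqref{eq:lip}, the rows outside $I$ keep slack at least $L_{k-1}+2$, so the walk is feasible.
At its end, some row $i \in I$ also has slack at least $L_{k-1}+2$, and the induction hypothesis applies to $I \setminus \{i\}$.
\end{proof}

\begin{lemma}\label{lem:logup}
If {\rm (R)} holds and $\mathcal{T}$ contains no corridor, then $\delta_A(d) = O(\log d)$.
\end{lemma}
\begin{proof}
Fix a component and a set $I \subseteq [M]$.
Let $X$ be the set of vertices of this component that satisfy \eqref{eq:settled} with this $I$.
Suppose that $x \in X$.
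The slacks of the two bound rows of a variable add up to $d$.
Since $\mathcal{T}$ is finite and $d$ is large, $I$ contains at most one of them.
The trap $(I,s_I(x))$ is not a corridor, so $Z(I,s_I(x))$ is finite.
As this trap belongs to $\mathcal{T}$, the size of $Z(I,s_I(x))$ is $O(1)$.

By \eqref{eq:project}, the vectors $x' \in X$ have $O(1)$ different restrictions to $N(I)$.
By \eqref{eq:settled}, they all satisfy $J(x') \subseteq N(I)$.
Hence $X$ meets $O(1)$ similarity classes.
There are $2^M$ choices of $I$, so the settled vertices of the component belong to $O(1)$ similarity classes.
By Lemmas~\ref{lem:similar} and~\ref{lem:settle}, the component is covered by $O(1)$ sets on which $\rho$ is $O(\log d)$.
Now apply Proposition~\ref{prop:cover}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
Every matrix satisfies one of the three conditions on submatrices and corridors.
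In case (i), the bound is Lemma~\ref{lem:bounded}.
In case (ii), it follows from Lemmas~\ref{lem:loglow}, \ref{lem:R}, and~\ref{lem:logup}.
In case (iii), it follows from Lemmas~\ref{lem:linup} and~\ref{lem:linlow}.
The three growth rates differ, so the cases are mutually exclusive.
\end{proof}

\section{Proof of Theorem \ref{thm:real}}

\subsection{Upper bound}

For real matrices, Dickson's lemma is not available.
Instead, we apply Lemma~\ref{lem:subspace} at every scale.

\begin{lemma}\label{lem:scales}
The balanced solutions can be partitioned into $O(d^{\kappa}\log^n d)$ sets such that $\rho(x,y) \le n$ whenever $x,y$ lie in the same set.
\end{lemma}
\begin{proof}
For a balanced solution $x$, let $h_j$ be the power of two with $h_j \le 1 + w_j(x) < 2h_j$.
There are $O(\log^n d)$ choices for the type and for $(h_1,\dots,h_n)$.
Fix one choice, and let $X$ be the set of the corresponding solutions.
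Reorder the columns so that $h_1 \le \dots \le h_n$, and let $h_{n+1}$ be the least power of two greater than $d$.
For $k \in [n+1]$, define
\[
f_k(x) := \bigl( \lfloor x_j / \max\{h_j,h_k\} \rfloor \bigr)_{j \in [n]} .
\]
The map $f_{n+1}$ is zero on $X$.

Let $k \in [n]$, and fix a value of $f_{k+1}$.
This determines the coordinates $j > k$ of $f_k$, and it confines $x_{[k]}$ to a cube of side $h_{k+1}$.
By Lemma~\ref{lem:subspace} with $J = [k]$ and $W = 2h_k$, the vectors $x_{[k]}$ with $x \in X$ are within $O(h_k)$ of one affine subspace of dimension at most $\kappa$.
By Proposition~\ref{prop:grid}, $f_k$ then takes $O((h_{k+1}/h_k)^{\kappa})$ values.
Multiplying these bounds, we see that $f_1$ takes $O(d^{\kappa})$ values on $X$.

If $x,y \in X$ and $f_1(x) = f_1(y)$, then $|x_j - y_j| \le h_j - 1 \le w_j(x)$ for all $j$.
So $y \in Q(x)$, and \eqref{eq:box} gives $\rho(x,y) \le n$.
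\end{proof}

\subsection{Lower bound}

We use $k$ staircases.
An irrational coefficient lets one inequality detect an end of a staircase.
With such inequalities, we force each staircase to be crossed from end to end whenever the next one advances by a constant amount.

Put $\gamma := 1/\sqrt 2$ and $H := \gamma d - \lfloor \gamma d \rfloor + 2 \in [2,3)$.
For each $l \in [k]$, take three variables $x_l,y_l,z_l \in D$, and write
\[
g_l := 2x_l - 3y_l, \qquad \theta_l := \gamma x_l - z_l .
\]
Let $S_k$ be the system
\begin{align}
& 0 \le \theta_l \le H \quad (l \in [k]), \qquad 0 \le g_1 \le 4, \label{eq:stairs}\\
& \theta_{l-1} \le 3 g_l, \qquad H - \theta_{l-1} \le 4(4 - g_l) \qquad (2 \le l \le k). \label{eq:link}
\end{align}
Its coefficient matrix $A^{(k)}$ has size $4k \times 3k$ and does not depend on $d$.
Given \eqref{eq:stairs}, the two inequalities \eqref{eq:link} say exactly that
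\begin{equation}\label{eq:door}
g_l \in \{0,1,2,3,4\}, \qquad g_l = 0 \Rightarrow \theta_{l-1} = 0, \qquad g_l = 4 \Rightarrow \theta_{l-1} = H .
\end{equation}
Since $\gamma$ is irrational, a feasible solution with $\theta_l = 0$ has $x_l = 0$, and hence $y_l = 0$.
Likewise, $\theta_l = H$ implies $x_l = d$.

\begin{lemma}\label{lem:kappak}
We have $\kappa(A^{(k)}) = k$.
\end{lemma}
\begin{proof}
The whole matrix is mixed.
Its kernel is given by $g_l = \theta_l = 0$ for all $l$, so it has dimension $k$.

Conversely, take a kernel vector of any mixed submatrix, and extend it by zeros.
The homogeneous equations of the two rows \eqref{eq:link} are $\theta_{l-1} = 3g_l$ and $\theta_{l-1} = 4g_l$.
Together they force $g_l = \theta_{l-1} = 0$.
If the submatrix uses the column of $y_l$, then it uses both rows in which $y_l$ occurs, and so $g_l = 0$.
If it uses the column of $z_l$, then it uses one of the rows $\pm\theta_l$, or both rows \eqref{eq:link} for the index $l+1$.
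In either case $\theta_l = 0$.
Thus the kernel vector is determined by $x_1,\dots,x_k$, and the nullity is at most $k$.
\end{proof}

\begin{lemma}\label{lem:exists}
The solution graph of $S_k$ has a walk from $0$ to a solution $r^k$ with $\theta_k = H$.
\end{lemma}
\begin{proof}
First let $k = 1$.
While $x_1 < d$, we proceed as follows.
If $g_1 \ge 3$, increase $y_1$ by one.
Otherwise, if $\theta_1 > H - \gamma$, increase $z_1$ by one.
Otherwise, increase $x_1$ by one.
Since $H - \gamma > 1$, these steps preserve \eqref{eq:stairs}, which also gives $y_1,z_1 \le x_1$.
When $x_1 = d$, change $z_1$ to $\lfloor \gamma d \rfloor - 2$.
Then $\theta_1 = H$.
No step of this walk goes directly between $g_1 = 0$ and $g_1 = 4$.

For $k \ge 2$, let $(x_k,y_k,z_k)$ follow the same walk.
Just before $g_k$ changes to $0$ (resp.\ $4$), we have $g_k \in \{1,2,3\}$.
By \eqref{eq:door}, the other variables are then restricted only by $S_{k-1}$.
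Using the walk for $S_{k-1}$, we move them to $0$ (resp.\ $r^{k-1}$), and then continue.
\end{proof}

\begin{lemma}\label{lem:long}
In the solution graph of $S_k$, every walk of unit steps from a solution with $\theta_k = 0$ to a solution with $\theta_k = H$ has length at least $d \lfloor d/5 \rfloor^{k-1}$.
\end{lemma}
\begin{proof}
Along the walk, $x_k + y_k$ goes from $0$ to at least $d$, and it changes by at most one in each step.
This proves the case $k = 1$.

Let $k \ge 2$.
For each integer $t$ with $0 \le t < \lfloor d/5 \rfloor$, consider the part of the walk between the first visits to $x_k+y_k = 5t$ and to $x_k+y_k = 5t+2$.
These parts are disjoint.
Since $g_k \equiv 2(x_k+y_k) \pmod 5$, each part starts with $g_k = 0$ and ends with $g_k = 4$.
By \eqref{eq:door}, its projection to the variables of $S_{k-1}$ is a walk from $\theta_{k-1} = 0$ to $\theta_{k-1} = H$.
The bound follows by induction.
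\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
(i) By Lemmas~\ref{lem:balance} and~\ref{lem:scales}, the feasible solutions are covered by $O(d^{\kappa}\log^n d)$ sets on which $\rho$ is $O(\log d)$.
Proposition~\ref{prop:cover} gives the first bound.

Suppose that $\kappa = 0$.
Let $x,y$ be similar balanced solutions of the same type.
For $j \notin J(x)$, Lemma~\ref{lem:subspace} applies with $J = \{j\}$ and $W = w_j(x) + w_j(y)$.
It gives $|x_j - y_j| = O(w_j(x)+w_j(y))$.
So $\rho(x,y) = O(\log d)$ by Lemma~\ref{lem:segment}.
By Lemmas~\ref{lem:balance} and~\ref{lem:classes}, $O(1)$ sets now suffice in the cover.

(ii) Take $A = A^{(k)}$.
Lemma~\ref{lem:kappak} gives $\kappa(A) = k$.
By Lemma~\ref{lem:exists}, $0$ and $r^k$ lie in the same component.
By \eqref{eq:stairs} and \eqref{eq:door}, every edge consists of at most two unit steps.
Hence Lemma~\ref{lem:long} gives $\rho(0,r^k) \ge d\lfloor d/5 \rfloor^{k-1}/2$.
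\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

We first give the decision procedure.

\begin{lemma}\label{lem:decide}
It is decidable whether a rational matrix has a corridor.
\end{lemma}
\begin{proof}
To test whether $(I,u)$ with $u \in \Lambda^I$ is a trap, enumerate the slack vectors reachable from $u$ by unit steps.
Either the enumeration ends, or by Dickson's lemma we find two distinct vectors $v \le v'$.
In the latter case, a walk from $v$ to $v'$ can be repeated forever, so $(I,u)$ is not a trap.
Hence the set $\mathcal{T}$ in Lemma~\ref{lem:settle} is computable.

For a trap, enumerate $Z(I,u)$ until it is exhausted or two vertices have the same slack vector.
The latter happens if and only if $Z(I,u)$ is infinite.
So we can test whether $\mathcal{T}$ contains a corridor.
Property (R) can be tested by linear programming for each pair $(I_0,J_0)$.
By Lemmas~\ref{lem:linlow}, \ref{lem:R}, and~\ref{lem:logup}, $A$ has no corridor if and only if (R) holds and $\mathcal{T}$ contains no corridor.
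\end{proof}

The reduction below adapts the proof by Chandrasekaran, Kabadi, and Murty~\cite{CKM} that detecting a singular principal submatrix is NP-complete.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
A mixed submatrix with a nontrivial kernel certifies $\kappa(A) \ge 1$.
In view of Lemma~\ref{lem:decide}, only hardness remains.
We use the NP-complete subset sum problem~\cite{Ka}: given positive integers $a_0,a_1,\dots,a_k$, is there a set $S \subseteq [k]$ with $\sum_{j \in S} a_j = a_0$?
Let $A$ have the variables $x_0,\dots,x_k$ and the rows
\[
A_0 x = a_0 x_0 - \sum_{j \in [k]} a_j x_j, \qquad A_j x = x_j - x_0 \quad (j \in [k]).
\]
Its positive elements are exactly its diagonal elements.

Suppose that $S$ exists.
The principal submatrix on $S \cup \{0\}$ is mixed, and $\mathbf{1}$ lies in its kernel.
So $\kappa(A) \ge 1$.
The rows of this submatrix add up to zero with the coefficients $\lambda_0 = 1$ and $\lambda_j = a_j$ for $j \in S$.
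Thus (R) fails, and $A$ has a corridor by Lemma~\ref{lem:R}.

Conversely, if $A$ has a corridor, then $\kappa(A) \ge 1$ by Lemma~\ref{lem:linlow} and Theorem~\ref{thm:real}(i).
So suppose that $\kappa(A) \ge 1$.
Let $z$ be a nonzero kernel vector of a mixed submatrix $A[I,J]$, extended by zeros.
Every column in $J$ needs its positive element, so $J \subseteq I$.
Hence $z_j = z_0$ for all $j \in J$.
It follows that $z_0 \ne 0$ and $0 \in J$.
The row $0$ now gives $a_0 = \sum_{j \in J \setminus \{0\}} a_j$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
This proposition is not used in the proofs of the theorems, so we may apply them.
Both matrices have $\kappa = 1$ and a square mixed submatrix.
It remains to show that $A''$ has a corridor and that $A'$ has none.

For $A''$, take $I = \{1,2\}$ and $u = (0,6)$.
A unit step changes the slack vector by $\pm(3,-4)$, $\pm(4,-5)$, or $\pm(5,-6)$.
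The nonnegative vectors reachable from $u$ are
\[
(0,6),\ (1,5),\ (2,4),\ (3,2),\ (4,1),\ (5,0).
\]
So $(I,u)$ is a trap.
The steps $+e_2,-e_1,+e_2,-e_3$ give
\[
(0,6) \to (4,1) \to (1,5) \to (5,0) \to (0,6).
\]
Their sum is nonzero, and they can be repeated.
Hence $(I,u)$ is a corridor.

Suppose that $(I,u)$ is a corridor of $A = A'$.
As in the proof of Lemma~\ref{lem:linlow}, there is a nonzero vector $z \in \ker \bar A_I$.
The matrix $\bar A_I$ is mixed, since otherwise moving one variable would raise a slack without bound.
A variable with $z_j \ne 0$ has no bound row in $I$, so $I$ contains both rows of $A'$.
Hence $z$ is a multiple of $(1,-2,1)$, and $I$ contains no bound row at all.
Take any unit step in $Z(I,u)$.
At one of its ends, the first slack is at least $1$.
From there, the steps $-e_1,+e_3$ are feasible and add $(0,2)$ to the slack vector.
They can be repeated forever, so $(I,u)$ is not a trap.
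This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ext}}
\begin{proof}
Clearly $\kappa(\bar A) \ge \kappa(A)$.
Let $\bar A[I,J]$ be mixed, and let $J'$ be the set of variables in $J$ that have no bound row in $I$.
Every kernel vector vanishes on $J \setminus J'$.
If $J'$ is empty, then the kernel is trivial.
Otherwise, restriction to $J'$ embeds it into the kernel of $A[I \cap [m], J']$, which is a mixed submatrix of $A$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grid}}
\begin{proof}
For each point of $X$, choose a point of the affine subspace within $Ch$ of it.
The chosen points form a set of diameter at most $(1+2C)h'$.
Take a maximal subset $Y$ of them whose points are pairwise at least $h$ apart.
Inside the affine subspace, the open Euclidean balls of radius $h/2$ around the points of $Y$ are disjoint.
Comparing volumes, we see that $|Y|$ is at most $(h'/h)^r$ times a constant depending on $k$ and $C$.
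Every point of $X$ is within $(C+1)h$ of a point of $Y$.
On each such neighborhood, $\lfloor p/h \rfloor$ takes at most $(2C+4)^k$ values.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}
\begin{proof}
On a shortest path, two vertices of the same set are at most $\ell$ positions apart.
So the path contains at most $\ell+1$ vertices of each set.
\end{proof}

\end{document}
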